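# Convolutional Analysis Operator Learning: Dependence on Whitening

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convolutional analysis operator learning (CAOL) trains sparsifying filters of size $R$ from a set of images. If every image is white, the number of images needed to reach an approximate fixed point of the training algorithm does not depend on $R$. This paper asks whether whitening also removes $R$ from the cost of finding nearly optimal filters. The first result shows that whitening helps: $o(R)/\epsilon^2$ white images suffice for excess risk $\epsilon$, which is impossible if the data are white only on average. The second shows that it helps little: for polynomially small $\epsilon$, every algorithm needs $R^{1-o(1)}/\epsilon^2$ white images in the worst case. The third shows that even a fixed accuracy requires $\exp((\log R)^{1/6})$ white images. The lower bounds hide Reed–Muller codewords in nearly optimal filters.

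## I. Introduction

CAOL learns a tight frame of convolutional filters that sparsifies training images [2]. Chun, Hong, Adcock and Fessler [1] bounded the error of one filter update through the Gram matrices of the shifted images. They also reported that preprocessing reduced the main data-dependent factor in their bound about a thousandfold.

The ideal outcome of preprocessing is a *white* image, whose Gram matrix is the identity. One such image excites every filter direction equally, and the deterministic bound of [1] then loses its dependence on the filter size. This suggests a question. *Can CAOL learn arbitrarily large filters from a bounded number of white images?*

This paper answers the question in the negative and determines the exponent of $R$ in the sample size. Whitening each image saves an unbounded factor. (See Theorem 1 and Corollary 2.) The exponent nevertheless remains one at high accuracy, and the growth is faster than any power of $\log R$ at fixed accuracy. (See Theorems 3 and 4.) All images in the lower bounds have the same Gram matrix, so the difficulty is invisible to second-order statistics.

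## II. Backgrounds and Preliminaries

Throughout, $c,C$ and implied constants are positive and absolute, and $R$ exceeds an absolute constant. Filter taps are indexed by $0,\dots,R-1$. For a vector or sequence $v$, write $v\cdot u=\sum_{r=0}^{R-1}v_ru_r$.

### A. CAOL as risk minimization

For $x\in\mathbb C^N$, let $\Psi\in\mathbb C^{N\times R}$ have entries $\Psi_{n,r}=x_{n+r}$, with circular indexing. As in [1], a filter bank is a matrix $D=[d_1,\dots,d_K]\in\mathbb C^{R\times K}$ with $K\ge R$ and $DD^H=I/R$. Its cost on $x$ is
$$f(D,x)=\min_Z\|\Psi D-Z\|_F^2+\alpha\|Z\|_0=\sum_{k,n}\min\{|(\Psi d_k)_n|^2,\alpha\}.$$
For an image distribution $P$, the risk is $F(D)=\mathbb E f(D,x)$. CAOL minimizes its empirical version $F_L$ over $L$ i.i.d. images.

An image is **white** if $\Psi^H\Psi=I$. This implies $\|x\|_2=1$. A distribution of unit-norm images is **white on average** if $\mathbb E\Psi^H\Psi=I$. In both cases $0\le f\le\|\Psi D\|_F^2=1$. Define the minimax excess risk
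$$\mathcal E_{\rm w}=\sup_{N,\alpha}\ \inf_{\hat D}\ \sup_P\ \mathbb E\big[F(\hat D)-\min_DF(D)\big],$$
where $\hat D$ is any rule that produces a filter bank from $L$ samples, and $P$ ranges over distributions of white images. Define $\mathcal E_{\rm av}$ likewise for distributions that are white on average.

### B. Filter updates with white images

Let $Z$ be the optimal code of $x$ at $D$, and put $G=\mathbb E\Psi^HZ$. With the codes held fixed, a population filter update lowers the cost by
$$\operatorname{gap}(D)=\max_{D'}2\operatorname{Re}\langle D'-D,G\rangle .$$
An update $D^+$ computed from $L$ fresh images uses the sample mean $\hat G$ instead, so
$$F(D^+)\le F(D)-\operatorname{gap}(D)+4\|\hat G-G\|_F.$$
For white images, $\|\Psi^HZ\|_F\le1$, and hence $\mathbb E\|\hat G-G\|_F\le L^{-1/2}$. The average expected gap over $t$ iterations is therefore at most $1/t+4/\sqrt L$, whatever the value of $R$. The next section shows how different the situation is for global optimality.

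## III. Main Results: Dependence of CAOL on Whitening

All results hold for every $K\ge R$. The first is an upper bound that is sublinear in the filter size.

**Theorem 1.** *For every distribution of white images and every $\alpha>0$,*
$$\mathbb E\sup_D|F_L(D)-F(D)|\le C\,\frac{\log\log R}{\sqrt{\log R}}\sqrt{\frac RL}.\tag{1}$$
*The expected excess risk of a global minimizer of $F_L$ is at most twice this bound.*

The proof uses only $\|\Psi\|_2\le1$. It therefore covers two-dimensional images too, and the weaker hypothesis $\|\Psi\|_2^2\le\gamma$ multiplies the bound by $\gamma$. Whiteness on average does not suffice.

**Corollary 2.** *For even $R$ and $L\ge R$,*
$$\mathcal E_{\rm w}\le C\,\frac{\log\log R}{\sqrt{\log R}}\ \mathcal E_{\rm av}.$$

The next theorem shows that no algorithm improves the power of $R$ in (1).

**Theorem 3.** *With $\nu=\min\{1,\sqrt{R/L}\}$,*
$$\mathcal E_{\rm w}\ge e^{-C\sqrt{\log R\,\log\log R}}\ \frac{\nu}{\log^C(e/\nu)}.\tag{2}$$

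For example, fix $a>0$ and let $\epsilon=R^{-a}$. By Theorems 1 and 3, the least $L$ with $\mathcal E_{\rm w}\le\epsilon$ satisfies, for large $R$,
$$\frac R{\epsilon^2}\,e^{-C\sqrt{\log R\,\log\log R}}\ \le\ L\ \le\ C\,\frac R{\epsilon^2}\,\frac{(\log\log R)^2}{\log R}.$$

The right side of (2) tends to zero with $R$, so it leaves room for a dimension-free bound at fixed accuracy. The last theorem excludes this.

**Theorem 4.** *There is an absolute $\epsilon_0>0$ such that $\mathcal E_{\rm w}\ge\epsilon_0$ whenever $L\le\exp((\log R)^{1/6})$.*

These lower bounds concern the worst case. Their images are complex-valued and very long, and they do not model natural images. At fixed accuracy, the gap between Theorems 1 and 4 remains open.

## IV. Related Works

The analysis in [1] concerns one filter update under a model for the current codes. Uniform deviation bounds are known for patch-based analysis operators [3] and for matrix factorizations [4]. In particular, [3] gives order $\lambda K\sqrt{R/L}$ for unit-norm filters and a $\lambda$-Lipschitz penalty. Sparsification results [5], [6] approximate sums of losses of one vector by a number of terms nearly linear in its dimension. Whitening has been studied as an aid to optimization and feature quality in sparse coding; see [7] and its references. These works give neither a sublinear bound for white images nor a lower bound for them.

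The closest precedent for the lower bounds is the work of Briët, Dvir and Gopi [8], which links locally decodable codes to failures of uniform concentration. Such a failure does not by itself make learning hard, since it may occur at filters that are far from optimal. Most of Section VII is spent making the codewords nearly optimal among all filter banks, for convolutional and exactly white data.

Several ingredients are borrowed. Decoding Reed–Muller codes along lines is classical [9]. Theorem 1 follows the information-theoretic strategy of Katz and Trevisan [10], with Gaussian noise in place of subsampling, and uses deconvolution kernels [11]. Theorem 4 adapts the amplification of entropy gaps by repetition and hashing [12], and its Fourier calculation resembles one in [13]. This amplification goes beyond a direct use of even the recent constant-query codes of [14], whose stated bound gives $\exp((\log R)^{o(1)})$ message bits at length $R$. The standard probabilistic and testing inequalities used below are in [15], [16].

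## V. Proof of Theorem 1

Let $\Phi_\tau(y)=\sum_n\min\{|y_n|^2,\tau\}$. By Cauchy–Schwarz,
$$|\Phi_\tau(y)-\Phi_\tau(y')|\le\|y-y'\|_2(\|y\|_2+\|y'\|_2).\tag{3}$$
Given the images, put $\phi_l(u,\tau)=\Phi_\tau(\Psi_lu)$ and
$$\mathcal V=\{(\phi_l(u,\tau))_{l\le L}:\|u\|_2=1,\ \tau\ge0\}\subset[0,1]^L.$$
Since $\sum_k\|d_k\|_2^2=1$ and
$$f(D,x_l)=\sum_{k:\,d_k\ne0}\|d_k\|_2^2\,\phi_l\big(d_k/\|d_k\|_2,\ \alpha/\|d_k\|_2^2\big),$$
the cost vector of every filter bank lies in the convex hull of $\mathcal V$. Also $0\in\mathcal V$. Symmetrization and Dudley's inequality bound the left side of (1) by
$$\frac C{\sqrt L}\,\mathbb E\int_0^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon,\tag{4}$$
where $\mathcal N$ is the covering number of $\mathcal V$ in the norm $\|v\|_L=(L^{-1}\sum_lv_l^2)^{1/2}$.

### A. Discretizing the threshold

Let $p_{l,n}$ be the rows of $\Psi_l$. The function $m(\tau)=L^{-1}\sum_{l,n}\min\{\|p_{l,n}\|_2^2,\tau\}$ is continuous and nondecreasing, with values in $[0,R]$. For $\tau<\tau'$, the difference $\min\{s,\tau'\}-\min\{s,\tau\}$ is nondecreasing in $s$. Thus the numbers $\phi_l(u,\tau')-\phi_l(u,\tau)$ lie in $[0,1]$ and have average at most $m(\tau')-m(\tau)$. Consequently, $O(R/\epsilon^2)$ thresholds approximate all others to within $\epsilon$ in $\|\cdot\|_L$, uniformly in $u$.

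Now fix $\tau$ and suppress it. By (3), a net of the sphere gives entropy at most $CR\log(e/\epsilon)$. The next two steps improve this at coarse scales.

### B. Recovering the costs from a noisy filter

Fix a complex random variable $Z$ whose characteristic function $\varphi$ is smooth and supported in the unit disc. For its density one may take the normalized squared modulus of the Fourier transform of a small smooth bump.

Let $t=\frac14\log R$, $0<\eta\le1$ and $s=\eta^2t$. Let $\mathsf k$ be the real Schwartz function on $\mathbb C$ with Fourier transform $e^{s|\omega|^2/2}\varphi(\eta\omega)$. Its convolution with $N(0,sI_2)$ is the law of $\eta Z$. The derivatives of $e^{t|\omega|^2/2}\varphi(\omega)$ of order at most four are $O(e^t)$. Fourier inversion and rescaling therefore give
$$\int(1+|z|)\,|\mathsf k(z)|\,dz\le Ce^t.\tag{5}$$

Suppose we observe $\hat u=u+\sqrt{s/R}\,g$, where $g$ is standard Gaussian in $\mathbb R^{2R}$. Put $w_l=(\|p_{l,n}\|_2/\sqrt R)_n$, so that $\|w_l\|_2\le1$, and define
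$$\hat\phi_l(v)=\int\Phi_\tau(\Psi_lv+zw_l)\,\mathsf k(z)\,dz.$$
The $n$th coordinate of $\Psi_l(\hat u-u)$ has law $w_{l,n}N(0,sI_2)$. Taking expectations one coordinate at a time gives
$$\mathbb E\hat\phi_l(\hat u)=\mathbb E\Phi_\tau(\Psi_lu+\eta Zw_l)=\phi_l(u)+O(\eta).$$
By (3) and (5), $\|\nabla\hat\phi_l(v)\|_2\le Ce^t(1+\|v\|_2)$. The Gaussian Poincaré inequality yields
$$\operatorname{Var}\hat\phi_l(\hat u)\le C\frac sR\,e^{2t}(1+s)\le C\eta^2.$$
Hence $\mathbb E\|\hat\phi(\hat u)-\phi(u)\|_L^2\le C\eta^2$ for every unit $u$.

### C. Combined bound

Suppose $\phi(u_1),\dots,\phi(u_Q)$ are $\epsilon$-separated, and take $\eta=c\epsilon$. Choose $u$ uniformly among the $u_i$. By Markov's inequality, the point nearest to $\hat\phi(\hat u)$ identifies $u$ with probability at least $1/2$.

Given $u$, the divergence of the law of $\hat u$ from that of the pure noise is $R/(2s)$. This bounds the mutual information, so Fano's inequality gives $\log Q\le R/s+2\log2$. Including the choice of threshold, we obtain
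$$\log\mathcal N(\epsilon)\le C\min\Big\{R\log\frac e\epsilon,\ \frac R{\epsilon^2\log R}\Big\}.$$
Use the first bound in (4) for $\epsilon\le1/\log R$ and the second for larger $\epsilon$. This proves (1). ∎

## VI. Proof of Corollary 2

All the lower bounds use the following form of Assouad's method. Below, $b$ is uniform on $\{\pm1\}^M$.

**Lemma 5.** *Given unit-norm images $x_{j,\pm}$, $1\le j\le M$, put*
$$\mathcal B(D)=\frac1{2M}\sum_{j,\pm}f(D,x_{j,\pm}),\qquad \mathcal S_j(D)=\frac{f(D,x_{j,-})-f(D,x_{j,+})}2.$$
*Suppose that possibly random filter banks $D_b$ satisfy $\mathbb E\mathcal B(D_b)\le\min\mathcal B+\zeta$ and $\mathbb E[b_j\mathcal S_j(D_b)]\ge\delta>0$ for all $j$. Then every learning rule has expected excess risk at least*
$$\tfrac14\delta^2\min\{1,\sqrt{M/L}\}-\zeta$$
*for some distribution on these images under which $j$ is uniform.*

*Proof.* Let $\eta=\frac\delta2\min\{1,\sqrt{M/L}\}$, and let $P_b$ give $x_{j,\pm}$ mass $(1\pm\eta b_j)/(2M)$. Its risk is $\mathcal B-\frac\eta M\sum_jb_j\mathcal S_j$.

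Flipping one bit of $b$ changes $P_b$ by divergence at most $4\eta^2/M$. Since $|\mathcal S_j|\le1/2$, Pinsker's inequality gives $\mathbb E[b_j\mathcal S_j(\hat D)]\le\frac\eta2\sqrt{2L/M}\le\delta/2$. The average risk of $\hat D$ thus exceeds that of $D_b$ by at least $\eta\delta/2-\zeta$. ∎

A routine application supplies the comparison needed for the corollary. Take $N=R$, $M=R/2$ and $\alpha=0.9/R$. With $\mathsf f_1,\dots,\mathsf f_R$ the orthonormal Fourier basis, set
$$x_{j,+}=(\mathsf f_j+\mathsf f_{j+M})/\sqrt2,\qquad x_{j,-}=(\mathsf f_j+i\mathsf f_{j+M})/\sqrt2.$$
Up to phases, the shifts of $x_{j,\pm}$ consist of $M$ copies of an orthonormal basis $\mathcal O_{j,\pm}$ of $\operatorname{span}\{\mathsf f_j,\mathsf f_{j+M}\}$. Any distribution with uniform $j$ is therefore white on average. With $u_k=\sqrt R\,d_k$,
$$f(D,x_{j,\pm})=1-\frac12\sum_k\sum_{v\in\mathcal O_{j,\pm}}(|v\cdot u_k|^2-0.9)_+.$$

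Distinct vectors of $\mathcal O_{j,+}\cup\mathcal O_{j,-}$ have inner product at most $2^{-1/2}$ in modulus. Since $\|u_k\|_2\le1$ and $1+2^{-1/2}<1.8$, at most one of them contributes for each $k$. Its term is at most $0.1(|\mathsf f_j\cdot u_k|^2+|\mathsf f_{j+M}\cdot u_k|^2)$. Summing gives $\mathcal B\ge0.95$.

The conjugates of $\bigcup_j\mathcal O_{j,b_j}$, taken as the $u_k$, attain equality and have $b_j\mathcal S_j=0.05$. Lemma 5 gives $\mathcal E_{\rm av}\ge c\sqrt{R/L}$, and Theorem 1 completes the proof. ∎

## VII. Proof of Theorem 3

We first build white images whose average cost is almost constant, and almost minimal, on a large set of filter banks near the identity. We then place codewords in that set.

Let $T$ be an integer above a large absolute constant, and put
$$\theta=T^{-2},\qquad J=\pi T.$$
Call a unit vector $u$ **peaked** at $k$ if $|u_k|^2\ge1-4\theta^2$.

### A. From stationary sources to white images

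A **source** is a finite shift-invariant measure $\mu$ on $\mathbb C^{\mathbb Z}$. Its cost and its energy are
$$g_\mu(u)=\int\min\{|X\cdot u|^2,1\}\,d\mu(X),\qquad \sup_{\|u\|_2=1}\int|X\cdot u|^2\,d\mu(X).$$
A stationary process is identified with its law.

**Lemma 6.** *Given finitely many sources of energy at most $V$ and any $\zeta>0$, there are common $N,\alpha$, white images $x_\mu$ and constants $c_\mu$ such that, for every filter bank,*
$$\Big|f(D,x_\mu)-c_\mu-\frac1{2VR}\sum_kg_\mu(\sqrt R\,d_k)\Big|\le\zeta.$$

*Proof.* Let $|\mu|$ be the total mass. Draw $\lfloor|\mu|n_1\rfloor$ independent segments of length $n_2$ from $\mu/|\mu|$. Follow each by $R$ zeros, concatenate them, and multiply by $(2Vn_1n_2)^{-1/2}$. Set $\alpha=(2VRn_1n_2)^{-1}$.

Each segment has fewer than $2R$ partial windows. Take $n_2$ large and then $n_1$ large. By the uniform law of large numbers on the unit ball, some realization has the required cost with $c_\mu=0$, and has Gram matrix $G\preceq\frac34I$.

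It remains to make this image white. Gram matrices of zero-padded finite sequences form a convex cone of Hermitian Toeplitz matrices, because they add under concatenation. Long sinusoids and Carathéodory's decomposition show that its closure contains every positive semidefinite Toeplitz matrix. A convex set in finite dimensions contains the interior of its closure. Hence $I-G$ is the Gram matrix of a zero-padded sequence.

Append $n_3$ copies of that sequence, each scaled by $n_3^{-1/2}$. The image is now white. For large $n_3$, all new filter responses have squared modulus below $\alpha$. They add $\operatorname{tr}(D^H(I-G)D)=\operatorname{tr}(I-G)/R$ to the cost, independently of $D$. Finally, pad with zeros to a common length. ∎

### B. A source with a prescribed separable cost

**Lemma 7.** *Let $h\in C^2[0,1]$ satisfy $h(0)=0$ and $|h''|\le A_0$. There are a source of energy at most $A_0(T+2)$ and a constant $c_0$ such that, on the unit sphere, its cost is*
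$$c_0+\sum_rh(|u_r|^2)+O(A_0e^{-cT}).$$

*Proof.* Let $X$ have i.i.d. entries uniform on the unit circle. Let $X'$ be a unit impulse train with period $R$ and a uniform random offset. Take the source
$$\int_0^TA_0\tau\operatorname{Law}(X/\sqrt\tau)\,d\tau+\int_0^1(A_0-h''(\tau))R\tau\operatorname{Law}(X'/\sqrt\tau)\,d\tau.$$
The two parts have energies at most $A_0T$ and $2A_0$. We have $\mathbb E|X\cdot u|^4=2-\sum_r|u_r|^4$ and
$$\int_0^T\min\{s,\tau\}\,d\tau=Ts-\tfrac12s^2+\tfrac12(s-T)_+^2.$$
By Hoeffding's inequality, the first part therefore costs $A_0(T-1)+\frac{A_0}2\sum_r|u_r|^4+O(A_0e^{-cT})$.

The second part costs $\sum_r\tilde h(|u_r|^2)$, where $\tilde h(s)=\int_0^1\min\{s,\tau\}(A_0-h''(\tau))\,d\tau$. Since $\tilde h''=h''-A_0$, the function $\tilde h(s)$ equals $h(s)-A_0s^2/2$ plus a linear term. The quartic terms cancel, and the linear terms sum to a constant. ∎

### C. Noise that reads a phase

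Let $\varrho$ be the density on $\mathbb C$ of a uniform point of $[-J,J]^2$ plus an independent $N(0,TI_2)$ variable. Its Fourier transform is
$$\hat\varrho(\omega)=\frac{\sin J\omega_1}{J\omega_1}\,\frac{\sin J\omega_2}{J\omega_2}\,e^{-T|\omega|^2/2}.$$
Since $\hat\varrho(1)=0$, both $\varrho_\pm(z)=\varrho(z)(1\pm\cos\operatorname{Re}z)$ are probability densities. Let $\xi^\pm$ be i.i.d. sequences with these densities. They have mean zero and energy $O(T^2)$. Put
$$\psi(z)=(1-|z|^2)_+,\qquad \kappa=\int\psi(z)\cos\operatorname{Re}z\,dz.$$
Then $\int\psi=\pi/2$ and $\kappa\ge\frac\pi2\cos1$.

**Lemma 8.** *Let $u$ be peaked at $k$, let $y\in\mathbb C$, and put $I_\pm=\mathbb E\psi(\xi^\pm\cdot u+y)$. Up to additive errors $O(e^{-cT})$:*

1. *$I_++I_-\le\pi/(4J^2|u_k|^2)$, with equality if $|y|\le J/2$;*
2. *$I_\pm=0$ if $|y|\ge3J$;*
3. *$I_+-I_-=\frac\kappa{2J^2}[\cos\operatorname{Re}(y/u_k)+O(1/T)]$ if $|y|\le J/2$.*

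*Proof.* Multiplying $u$ and $y$ by a common phase, assume $u_k=a>0$. We first replace the noise away from the peak by noise with density $\varrho$.

Write $\hat\varrho_\pm=\hat\varrho\pm\beta$, where $\beta(\omega)=\frac12[\hat\varrho(\omega-1)+\hat\varrho(\omega+1)]$. The function $\beta$ is even and vanishes at zero. On $|\omega|\le1/2$ its second derivatives are $O(e^{-cT})$, so $|\beta(\omega)|\le Ce^{-cT}|\omega|^2$ there. For $|\omega|\le4$, this gives
$$\Big|\prod_{r\ne k}\hat\varrho_\pm(\bar u_r\omega)-\prod_{r\ne k}\hat\varrho(\bar u_r\omega)\Big|\le\sum_{r\ne k}|\beta(\bar u_r\omega)|\le Ce^{-cT}.$$
Also $\int_{|\omega|>4}|\hat\varrho_\pm(a\omega)|\,d\omega\le Ce^{-cT}$. By Fourier inversion, the replacement changes the density of $\xi^\pm\cdot u$ uniformly by $O(e^{-cT})$. Thus
$$I_\pm=a^{-2}\,\mathbb E\int\psi(z)\,\varrho_\pm\Big(\frac{z-y-W}a\Big)dz+O(e^{-cT}),\tag{6}$$
where $W=\sum_{r\ne k}u_r\xi_r$ and the $\xi_r$ are i.i.d. with density $\varrho$.

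The subgaussian norm of $W$ is $O(\theta T)=O(1/T)$. Hence $\mathbb E|W|=O(1/T)$ and $\mathbb P(|W|>1)=O(e^{-cT})$. Moreover, $\varrho\le1/(4J^2)$ everywhere. Up to $O(e^{-cT})$, it equals $1/(4J^2)$ on $|z|\le3J/4$ and zero on $|z|\ge2J$.

Substitution in (6) proves the first two claims. For the third, also use the evenness of $\psi$, which gives
$$\mathbb E\int\psi(z)\cos\operatorname{Re}\frac{z-y-W}a\,dz=\kappa\cos\operatorname{Re}\frac ya+O(1/T).\qquad∎$$

### D. Reduction to probes

A **probe** is a stationary process that we add to the noise. The following proposition is used for both Theorems 3 and 4.

**Proposition 9.** *Let $Y_1,\dots,Y_M$ be probes of energy at most $T^6$, and let $p_0\in[0.99,1]$. Let $U_b$ be possibly random $R\times R$ unitary matrices with $|(U_b)_{kk}|^2\ge1-\theta^2$ for all $k$. Take $k$ uniform, with $k$, $Y_j$ and $(b,U_b)$ independent, and put*
$$\Lambda_j=\frac{Y_j\cdot U_be_k}{(U_b)_{kk}}.$$
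*Suppose that, for every $j$,*

- *(a) $\mathbb P(|Y_j\cdot u|<3J)\le p_0$ for every peaked $u$;*
- *(b) $\mathbb P(|\Lambda_j|\le J/2)\ge p_0-e^{-\sqrt T}$;*
- *(c) $\mathbb E[b_j\cos\operatorname{Re}\Lambda_j]\ge1/20$.*

*Then*
$$\mathcal E_{\rm w}\ge cT^{-22}\min\{1,\sqrt{M/L}\}-Ce^{-\sqrt T}.\tag{7}$$

*Proof.* Let $r(s)=p_0\pi/(8J^2s)$. Choose a smooth $\chi:[0,1]\to[0,1]$ that is zero for $s\le1-4\theta^2$ and one for $s\ge1-\theta^2$. Put $h=\chi\cdot(r-1)$. We can arrange that $|h''|\le C\theta^{-4}=CT^8$.

Let $\mu_{j,\pm}$ be the sum of $\operatorname{Law}(\xi^\pm+Y_j)$ and the source that Lemma 7 gives for $h$. Here the noise and probe are independent. These sources have energy at most $V=CT^9$. Write $g_{j,\pm}$ for their costs and $\bar g_j=\frac12(g_{j,+}+g_{j,-})$.

*Lower bound for all filters.* Recall that $\min\{|z|^2,1\}=1-\psi(z)$. If $u$ is peaked at $k$ and $s=|u_k|^2$, then (a) and Lemma 8 give
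$$\bar g_j(u)\ge c_0+(1-\chi(s))(1-r(s))-O(e^{-cT})\ge c_0-e^{-\sqrt T}.$$
If a unit vector is not peaked, all its $h$ terms vanish and the same final bound holds. Since $g_\mu(tu)\ge t^2g_\mu(u)$ for $0\le t\le1$, we obtain $\bar g_j(u)\ge(c_0-e^{-\sqrt T})\|u\|_2^2$ on the unit ball. The columns of $\sqrt R\,D$ lie in that ball, and their squared norms sum to $R$. Every filter bank thus satisfies
$$\frac1R\sum_k\bar g_j(\sqrt R\,d_k)\ge c_0-e^{-\sqrt T}.\tag{8}$$

*Near equality.* Let $D_b=[U_b,0]/\sqrt R$. The columns of $U_b$ have $\chi=1$ at their peaks. By (b) and the equality case of Lemma 8,
$$\mathbb E\bar g_j(U_be_k)\le c_0+Ce^{-\sqrt T}.\tag{9}$$

*Correlation with $b_j$.* The difference $g_{j,-}-g_{j,+}$ is the average of $I_+-I_-$ over the probe. If $|\Lambda_j|\le J/2$, use the third claim of Lemma 8. Otherwise the first claim gives $|I_+-I_-|\le\kappa/J^2$. Therefore
$$\mathbb E\big[b_j(g_{j,-}-g_{j,+})(U_be_k)\big]\ge\frac\kappa{2J^2}\Big[\frac1{20}-3\,\mathbb P\big(|\Lambda_j|>\tfrac J2\big)-\frac CT\Big]\ge cT^{-2}.\tag{10}$$

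Convert the sources to white images by Lemma 6, with error $e^{-\sqrt T}$. The constants $c_\mu$ cancel in differences of $\mathcal B$ and vanish when averaged against $b_j$. By (8)–(10), Lemma 5 applies with $\delta=cT^{-11}$ and $\zeta=Ce^{-\sqrt T}$. ∎

### E. A Reed–Muller code on the filter taps

Consider homogeneous polynomials of degree $q-1$ in $m\ge2$ variables over $\mathbb F_q$. Their monomials are linearly independent as functions. Hence there are
$$M=\binom{q+m-2}{m-1}\ge(q/m)^{m-1}$$
nonzero points $v_1,\dots,v_M$ at which the values of such a polynomial $P$ can be prescribed freely. The sum $\sum_{\tau\in\mathbb F_q}\tau^e$ is zero for $0\le e<q-1$ and is $-1$ for $e=q-1$. It follows that
$$\sum_{\tau\in\mathbb F_q}P(y+\tau v_j)=-P(v_j)\quad\text{for every }y.\tag{11}$$

In this section, let $q$ be an odd prime, let $B=100mq$, and assume $R\ge100B^m$. Choose $P_b$ with $P_b(v_j)=0$ if $b_j=1$, and $P_b(v_j)=(q-1)/2$ otherwise.

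For $0\le n<R$, let $y(n)\in\mathbb F_q^m$ list the lowest $m$ base-$B$ digits of $n$, reduced modulo $q$. Using residues in $\{0,\dots,q-1\}$, put $c_b(n)=P_b(y(n))/q$, and extend $c_b$ by zero. Let $\Omega_j\subset[0,B^m)$ consist of the $q$ integers whose digit vectors are $\tau v_j$, $\tau\in\mathbb F_q$.

For $n$ uniform on $\{-R,\dots,R-1\}$, we claim that
$$\mathbb E\Big[b_j\cos\Big(2\pi\sum_{s\in\Omega_j}c_b(n+s)\Big)\Big]\ge0.23.\tag{12}$$
At least $0.98R$ offsets satisfy $0\le n<\lfloor R/B^m\rfloor B^m$ and have their lowest $m$ digits at most $B-q$. For these, adding $s$ causes no carry. By (11), the cosine is $1$ if $b_j=1$ and is negative otherwise, so each contributes at least $1/2$. Offsets $n\le-B^m$ contribute zero. At most $0.03R$ offsets remain, and $(0.49-0.03)/2=0.23$.

### F. Placing the codewords in unitary matrices

Assume $T\ge q^2$ and put $\lambda=2\pi\sqrt R/\theta$. Given $b$, let $\Gamma_{nk}\in[-1,1]$ be independent mean-zero variables with $\Gamma_{nk}\equiv c_b(n)\pmod1$. Define
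$$A=\tfrac12[(\Gamma-\Gamma^\top)+i(\Gamma+\Gamma^\top)],\qquad G=(I-\pi A/\lambda)^{-1},\qquad U=U_b=2G-I.$$
The matrix $A$ is skew-Hermitian, $|A_{nk}|\le1$, and $\operatorname{Re}((1-i)A)=\Gamma$. Thus $U$ is unitary and $\|G\|_2\le1$. We need three estimates.

First, $U-I=2\pi GA/\lambda$ gives $\|(U-I)e_k\|_2\le\theta$. In particular, $|U_{kk}|^2\ge1-\theta^2$ and $|U_{kk}-1|\le\theta$.

Second, $\Delta:=\lambda(U-I)-2\pi A$ equals $2\pi^2GA^2/\lambda$. Only closed walks with at most three distinct vertices contribute to $\mathbb E\|A^2\|_F^2=\mathbb E\operatorname{tr}A^4$. Hence
$$\mathbb E\|\Delta\|_F^2\le CR^3/\lambda^2\le C\theta^2R^2.\tag{13}$$

Third, let $G^{(n)}$ be the inverse of the minor of $I-\pi A/\lambda$ without row and column $n$. For $k\ne n$, block inversion gives
$$\lambda U_{nk}=2\pi G_{nn}\sum_{r\ne n}A_{nr}G^{(n)}_{rk}.$$
Given $b$, these $A_{nr}$ are independent, centered, and independent of the contraction $G^{(n)}$. Hoeffding's inequality yields
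$$\mathbb P(\lambda|U_{nk}|>z)\le4e^{-cz^2}.\tag{14}$$

Let $Y_j$ be $(1-i)\lambda$ times the indicator of $n+\Omega_j+2R\mathbb Z$, with $n$ as in (12). This process is stationary, with energy at most $\lambda^2q^2/R\le T^6$. It covers any given tap with probability $q/(2R)\le0.005$. We check Proposition 9 with $p_0=1-q/(2R)$.

For (a), if the probe covers the peak of $u$, then
$$|Y_j\cdot u|\ge\sqrt2\,\lambda\big(\sqrt{1-4\theta^2}-2\theta\sqrt q\big)\ge3J.$$

For (b), suppose it does not cover $k$. By (14), $|\Lambda_j|>J/2$ has conditional probability at most $4qe^{-cT^2/q^2}\le e^{-\sqrt T}$.

For (c), on the same event we have
$$\operatorname{Re}\Lambda_j=2\pi\sum_{s\in\Omega_j}\Gamma_{n+s,k}+O\Big(q\theta+\sum_{s\in\Omega_j}|\Delta_{n+s,k}|\Big),$$
where entries outside the matrix are zero. By (13), the expected error is $O(q\theta)$. Together with (12), this gives
$$\mathbb E[b_j\cos\operatorname{Re}\Lambda_j]\ge0.23-0.01-O(q\theta)>1/20.$$

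### G. Combined bound

Take $m=\lceil\sqrt{\log R/\log\log R}\rceil$. Choose a prime $q\in[q_0/2,q_0]$, where $q_0=(R/100)^{1/m}/(100m)$. Then $R\ge100B^m$, $\log q\le\sqrt{\log R\,\log\log R}$, and
$$M\ge\frac R{100q\,(200m^2)^m}\ge R\,e^{-C\sqrt{\log R\,\log\log R}}.$$
Put $\nu'=\min\{1,\sqrt{M/L}\}$ and $T=\lceil C(q^2+\log^2(e/\nu'))\rceil$ with $C$ large. The second term of (7) is then at most half the first. Substituting the bounds on $q$ and $M$ gives (2). ∎

## VIII. Proof of Theorem 4

Fix $T$ as an absolute constant large enough that (7) is positive when $L\le M$. The probes of Section VII have energy growing with $q$, so they are no longer available. We replace them by random patterns whose responses are rare and large when $b_j=1$, and frequent and small when $b_j=-1$. All limits below are as $R\to\infty$.

### A. Amplifying a parity

Let $q$ be the power of two in $[2(\log R)^{1/6},4(\log R)^{1/6})$. For uniform signs $\varepsilon_\tau$, $\tau\in\mathbb F_q$, put $X=\sum_\tau\varepsilon_\tau$. Let $\Sigma_\pm$ have the law of $X/\sqrt q$ conditioned on $\prod_\tau\varepsilon_\tau=\pm1$. The conditioned signs remain uniform and pairwise independent. Both $\Sigma_\pm$ are symmetric, with variance one.

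Let $m_\pm=\mathbb E[\Sigma_\pm^2\log|\Sigma_\pm|]$. A change of variable shows that, for some real constant $c_1$,
$$x^2\log|x|=c_1x^2+2\int_0^\infty\Big(\cos\omega x-1+\tfrac12\omega^2x^2\mathbf 1_{\omega<1}\Big)\frac{d\omega}{\omega^3}.$$
The parity $\prod_\tau\varepsilon_\tau$ is orthogonal to $1$ and $X^2$. Since $4\mid q$, its correlation with $\cos\omega X$ is $\sin^q\omega$. Therefore
$$m_+-m_-=\frac4q\int_0^\infty\frac{\sin^q\omega}{\omega^3}\,d\omega\ge cq^{-3/2},$$
where the inequality comes from the interval $|\omega-\pi/2|\le q^{-1/2}$.

Put $t=q^4$ and $\Theta=e^{t(m_++m_-)/2}\le q^{t/2}$. Let $Q_\pm$ be a product of $t$ independent copies of $\Sigma_\pm$. Under the probability measure with density $Q_\pm^2$, the factors remain independent. Then $\log|Q_\pm|$ has mean $tm_\pm$ and standard deviation at most $q^2\log q$. The two means lie on opposite sides of $\log\Theta$, at distance at least $cq^{5/2}$. By Chebyshev's inequality, for each fixed $z>0$,
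$$\mathbb E[Q_+^2;\,|Q_+|\le z\Theta]\to0,\qquad \mathbb E[Q_-^2;\,|Q_-|>z\Theta]\to0.\tag{15}$$

### B. Filters and probes

Use (11) over $\mathbb F_q$ with $m=q$. This gives $M\ge2^{q-1}\ge\exp((\log R)^{1/6})$. Choose $P_b$ so that $(-1)^{\operatorname{Tr}P_b(v_j)}=b_j$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

Identify $(\mathbb F_q^m)^t$ linearly with $\mathbb F_2^{n_0}$, where $n_0=q^5\log_2q$. Let $B$ be the power of two in $[n_0^2,2n_0^2)$, and let $R'$ be the power of two in $(R/2,R]$. For large $R$ we have $B^{n_0+1}\le R'$, and $q^{2t}/R'\to0$.

For $0\le n<R'$, the parities of the lowest $n_0$ base-$B$ digits define a point $(y^1,\dots,y^t)\in(\mathbb F_q^m)^t$. Put $c_b(n)=(-1)^{\sum_\ell\operatorname{Tr}P_b(y^\ell)}$. With $\mathsf H$ the Sylvester–Hadamard matrix of order $R'$ and $a=\sqrt{1-\theta^2}$, define
$$W_b=\operatorname{diag}(c_b)\,\mathsf H\operatorname{diag}(c_b),\qquad U_b=\Big(aI+\frac{i\theta}{\sqrt{R'}}W_b\Big)\oplus I_{R-R'}.$$
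Since $W_b$ is real symmetric and $W_b^2=R'I$, the matrix $U_b$ is unitary. Its diagonal satisfies the hypothesis of Proposition 9.

A **pattern** for bit $j$ is drawn as follows. Take independent uniform sign vectors $\varepsilon^1,\dots,\varepsilon^t$, each conditioned to have product one. For each $(\tau_1,\dots,\tau_t)\in\mathbb F_q^t$, place the value $q^{-t/2}\prod_\ell\varepsilon^\ell_{\tau_\ell}$ at the integer with base-$B$ digit vector $(\tau_1v_j,\dots,\tau_tv_j)\in\{0,1\}^{n_0}$. A pattern has unit norm, and its entries are centered and uncorrelated.

Let $\beta_n$, $n\in\mathbb Z$, be independent Bernoulli variables with mean $\Theta^2/R'$. At each $n$ with $\beta_n=1$, place an independent pattern translated by $n$. Let $Y_j$ be their sum, multiplied by $-ia\sqrt{R'}/(\theta\Theta)$. This is a stationary process of energy $a^2/\theta^2\le T^6$.

### C. Combined bound

Fix $b$, $j$ and $k<R'$. The probe is nonzero at tap $k$ with probability at most $q^t\Theta^2/R'\to0$. Outside this event,
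$$\Lambda_j=\frac a{(U_b)_{kk}}\sum_n\frac{\beta_nQ_n}\Theta,\tag{16}$$
where $Q_n$ is the response of $W_be_k$ to the pattern at $n$. The prefactor tends to one.

Call $n\in[0,R')$ **good** if its lowest $n_0$ digits are at most $B-2$. At most $R'(n_0+1)/B=o(R')$ other offsets contribute to (16). Each has $\mathbb EQ_n^2\le1$, so their total contribution has variance $o(1)$.

At a good offset there are no carries. The entry $\mathsf H_{nk}$ is a product of signs, one for each base-$B$ digit of $n$. Hence $\mathsf H_{n+s,k}/\mathsf H_{nk}$ is a character of the digit vector $s\in\mathbb F_2^{n_0}$. On the support of the pattern, $W_be_k$ therefore has the form $\pm\prod_\ell\sigma_\ell(\tau_\ell)$, where
$$\sigma_\ell(\tau)=(-1)^{\operatorname{Tr}P_b(y^\ell+\tau v_j)}\chi_\ell(\tau)$$
and $\chi_\ell$ is an additive character of $\mathbb F_q$. Since $\sum_\tau\tau=0$, equation (11) gives $\prod_\tau\sigma_\ell(\tau)=b_j$. The $(1-o(1))R'$ good responses are thus independent copies of $Q_{b_j}$.

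If $b_j=-1$, the good terms of the sum in (16) have total variance tending to one, and (15) is Lindeberg's condition. So $\Lambda_j$ converges in law to a real standard Gaussian.

If $b_j=1$, the expected number of good terms exceeding $z$ in modulus is at most $z^{-2}$. The terms truncated at $z$ are symmetric, and their total variance tends to zero by (15). Letting $z\to\infty$ shows that $\Lambda_j\to0$ in probability.

Both limits are uniform in $b,j,k$. For $k\ge R'$, we have $\Lambda_j=0$ with probability tending to one.

Take $p_0=1$, which makes (a) automatic. Condition (b) holds for large $R$ because $2e^{-J^2/8}<e^{-\sqrt T}$. Finally,
$$\mathbb E[b_j\cos\operatorname{Re}\Lambda_j]=\frac{R'}R\cdot\frac{1-e^{-1/2}}2+o(1)>\frac1{20},$$
which is (c). Proposition 9 gives $\mathcal E_{\rm w}\ge\epsilon_0$ for all $L\le M$. ∎
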